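# Coded Approximate All-Reduce at the Speed of Broadcast on Hypercubes, Equal-Sided Tori and Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CERAR protocol of Munim and Ramamoorthy lets $N$ workers on a ring sum their gradients with arbitrarily small error, at a normalized communication rate approaching $1$ instead of $2(N-1)/N$. For a gradient cut into $c$ packets it takes $c+N-2$ rounds. This is exactly the time needed to broadcast a single gradient on the ring. We ask whether this is a coincidence, considering linear protocols with arbitrarily small error and counting real symbols.

If each worker can send one packet to any peer and receive one packet per round, and $N$ is a power of two, we show that the optimal number of rounds is the broadcast time $c+\log_2N-1$. For arbitrary $N$ we come within a factor $1+O(\log\log N/\log N)$ of the broadcast time, uniformly in $c$. With all links active, we meet the broadcast bound exactly on Hamming graphs and equal-sided tori. On the complete graph the optimal rate with $L$ rounds is $1+\frac{N-2}{(N-1)(L-1)+1}$, so three rounds give a rate below $3/2$ for every $N$.

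We also determine the numerical price of the $(c+\log_2N-1)$-round optimum. At error $\delta$, the smallest possible amplification of rounding errors is $\delta^{-r}$ with $r=\frac12\min\{c,\log_2N\}+O(1)$. For $c\le\log_2N$ the exponent is exactly $\lceil c/2\rceil-1$.

## I. Introduction

In data-parallel training, each of $N\ge2$ workers $W_u$ computes a gradient $g_u\in\mathbb R^d$ on its share of the data. Before the parameters can be updated, every worker needs the sum $s=\sum_ug_u$. This operation is All-Reduce. Its running time depends on both the amount of data sent and the number of communication rounds.

**Background and Motivation:** The standard ring algorithm sends $2(N-1)d/N$ real values per worker, which is optimal in the model of Patarasuk and Yuan [2]. The factor two reflects its two phases: partial sums are first collected and then distributed. Munim and Ramamoorthy [1] showed that this factor is not needed if an arbitrarily small error is tolerated. Their protocol, CERAR, cuts each gradient into $c$ chunks and uses $c+N-2$ rounds, for a normalized rate of $1+(N-2)/c$.

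The saving comes with high latency. CERAR improves on the standard rate only when it uses more than $2(N-1)$ rounds, whereas exact All-Reduce needs only $2\lceil\log_2N\rceil$ rounds if workers may choose their peers [3]. On the other hand, $c+N-2$ is precisely the time needed to push $c$ packets across the $N-1$ hops of the ring. Thus CERAR sums $N$ gradients in the time it takes to broadcast one. This suggests our question: *is approximate All-Reduce as fast as broadcast on networks where broadcast is fast, and at what cost in numerical stability?*

**Problem Formulation:** Let $d=cp$. Each gradient consists of chunks $g_u[1],\dots,g_u[c]\in\mathbb R^p$, and a *packet* is a vector in $\mathbb R^p$. We consider two kinds of network.

- In the *$k$-port model*, any worker can address any other. In each round a worker sends at most $k$ packets and receives at most $k$.
- On a *fixed topology*, each directed link carries at most one packet per round.

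A protocol has a fixed schedule of $L$ rounds. It is *linear*: every packet and every output is a linear function of the worker's own gradient and the packets it received earlier. The output of $W_v$ is therefore $\hat g_v=\sum_uT_{vu}g_u$ for some $d\times d$ matrices $T_{vu}$. The *error* of the protocol is
$$\max_{u,v}\|T_{vu}-I_d\|,$$
where $\|\cdot\|$ is the spectral norm. Error $\delta$ guarantees $\|\hat g_v-s\|\le\delta\sum_u\|g_u\|$.

We call $(c,L)$ *achievable* if the error can be made arbitrarily small for every even $p$, and write $L^\star(c)$ for the least such $L$. Our lower bounds on $L$ hold for every $p$ and every error below $1$. The *normalized rate* $\mathcal R$ is the total number of real values sent, divided by $Nd$.

**Related Work:** The closest work is [1], which treats the directed ring. In the one-port model, broadcasting $c$ packets takes exactly
$$L_{\rm B}=c+\lceil\log_2N\rceil-1$$
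rounds [4], [5]. Exact All-Reduce matches this for $c=1$ [6], but the bound of [2] forces at least $2c(N-1)/N$ rounds in general. The throughput of exact All-Reduce on general networks is studied in [7], [8], and its round and load trade-offs on tori in [9].

Our construction uses three known ideas. Cycling through the coordinates of a hypercube, and running rotated copies in parallel, appear in the broadcast algorithms of Johnsson and Ho [10]. Sparse matrices whose product has rank one underlie finite-time consensus [11], [12]. Suppressing unwanted terms by powers of $\epsilon$ goes back to approximate matrix multiplication [13], and was used in coded computing in [14]. The new ingredient is a consensus schedule that erases each sum one step after completing it.

**Main Contributions:** We present the **SL**iding **A**ll-**R**educe (SLAR) protocol and prove the following for linear protocols with arbitrarily small error.

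(i) SLAR meets the broadcast bound exactly, for every $c$, in the $k$-port model with $N=(k+1)^n$ (Theorem 1). It also does so on Hamming graphs and equal-sided tori (Theorem 2).

(ii) In the one-port model with arbitrary $N$, the optimum is $(1+o(1))L_{\rm B}$ as $N\to\infty$, uniformly in $c$ (Theorem 3).

(iii) We find the exact trade-off between rate and rounds on the ring and on the complete graph, even with unequal message lengths. In particular, CERAR is optimal on the ring (Theorem 4).

(iv) For round-optimal one-port protocols with $N=2^n$, we determine the exponent of error amplification to within an additive $2$, and exactly when $c\le n$ (Theorem 5).

## II. Sliding All-Reduce (SLAR) Protocol

For even $p$ we identify $\mathbb R^p$ with $\mathbb C^{p/2}$, so complex coefficients are permitted. Given $N\times N$ matrices $P_1,P_2,\dots$, write $P_{[a,b]}=P_b\cdots P_a$. We call the sequence a *sweep with window $w$* if, for every $j\ge1$,
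$$P_{[j,j+w-1]}=\alpha_j\beta_j^T\qquad\text{and}\qquad P_{[j,j+w]}=0,\tag{1}$$
where the vectors $\alpha_j$ and $\beta_j$ have no zero entry.

**Initialization:** Fix a sweep and $0<\epsilon\le1$. Worker $W_u$ encodes its chunks as
$$x_j(u)=\epsilon^{j-1}g_u[j]/\beta_j(u),\qquad 1\le j\le c,$$
and sets $x_j(u)=0$ for $j>c$. It keeps one packet-sized register $y_t(u)$, initially $y_0(u)=0$. The registers evolve in *steps* according to
$$y_t=P_t(y_{t-1}+x_t).\tag{2}$$

We say that two quantities agree *up to chunks $\ge i$* if their difference is a linear combination of the $x_j(u)$ with $j\ge i$, with coefficients independent of $\epsilon$. We have $y_t=\sum_{j\le t}P_{[j,t]}x_j$. Hence, by (1),
$$y_{j+w-1}(v)=\epsilon^{j-1}\alpha_j(v)\,s[j]\quad\text{up to chunks}\ge j+1.\tag{3}$$
The earlier chunks have been erased exactly, and the later ones carry higher powers of $\epsilon$. Dividing by $\epsilon^{j-1}\alpha_j(v)$ gives $s[j]$ with error $O(\epsilon)$.

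> **Algorithm 1** (worker $W_v$, one step per round)
>
> For $t=1,\dots,c+w-1$:
> 1. Set $z(v)=y_{t-1}(v)+x_t(v)$.
> 2. Send $z(v)$ to every other worker $W_{v'}$ with $P_t(v',v)\ne0$.
> 3. Set $y_t(v)=\sum_uP_t(v,u)z(u)$.
> 4. If $j=t-w+1\ge1$, output $\hat g_v[j]=y_t(v)/(\epsilon^{j-1}\alpha_j(v))$.

### A. Illustrative Example with $N=4$, $c=3$, $L=4$

Label the workers $ab\in\{0,1\}^2$, and let $C_1,C_2$ be the permutation matrices that flip the first and second bit. The sweep repeats
$$I+C_1,\quad I+C_2,\quad I-C_1,\quad I-C_2.$$
Its window is $2$, and the erasure comes from $(I-C_i)(I+C_i)=0$. Worker $W_{ab}$ injects $g_{ab}[1]$, then $(-1)^a\epsilon g_{ab}[2]$, then $(-1)^{a+b}\epsilon^2g_{ab}[3]$.

After two rounds,
$$y_2(00)=s[1]+\epsilon(g_{00}[2]+g_{01}[2]),\qquad y_2(10)=s[1]-\epsilon(g_{10}[2]+g_{11}[2]).$$
Both workers can read off $s[1]$. In round 3 they exchange registers and subtract. This one subtraction erases $s[1]$, completes $s[2]$ and starts $s[3]$. The other two workers do the same, so
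$$y_3(00)=\epsilon s[2]+\epsilon^2(g_{00}[3]+g_{10}[3]),\qquad y_3(01)=\epsilon s[2]-\epsilon^2(g_{01}[3]+g_{11}[3]).$$
Round 4 gives $y_4(00)=\epsilon^2s[3]$. The protocol sends $16$ packets, compared with $2(N-1)c=18$.

### B. Discussion of the SLAR protocol

When a worker has several links, several steps can share a round. Let $E_\ell$ be the set of links $u\to v$, $u\ne v$, for which $P_{[t+1,t+k]}(v,u)\ne0$, where $t=(\ell-1)k$. Call the sweep *$k$-fusible* if, for all $\ell$ and $1\le i\le k$, the nonzero off-diagonal entries of $P_{[t+1,t+i]}$ and $P_{[t+i,t+k]}$ also correspond to links in $E_\ell$. Every sweep is $1$-fusible.

*Proposition 1:* A $k$-fusible sweep with window $w\ge k$ achieves $c=kL-w+1$, whenever this is positive. In round $\ell$ it sends one packet on each link of $E_\ell$.

*Proof:* Let $t=(\ell-1)k$ and $z=y_t+x_{t+1}$. On the link $u\to v$, send
$$P_{[t+1,t+k]}(v,u)\,z(u)+\sum_{i=2}^kP_{[t+i,t+k]}(v,u)\,x_{t+i}(u).$$
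Worker $W_v$ adds these packets to the corresponding local term for $u=v$. This gives $y_{t+k}(v)$ exactly.

The leading coefficient of each packet is nonzero, so $W_v$ also learns $z(u)$ up to chunks $\ge t+2$. For each $i\le k$ it can therefore form $(P_{[t+1,t+i]}z)(v)$, and hence $y_{t+i}(v)$, up to chunks $\ge t+2$. The chunk read from this value is $j=t+i-w+1\le t+1$, so (3) still applies. After $kL$ steps, all chunks up to $kL-w+1$ have been read. ∎

#### 1) Constructions of sweeps

Let $C$ be the cyclic shift on $\mathbb Z_q$, given by $(Cy)(v)=y(v-1)$, and let $\omega$ be a primitive $q$-th root of unity.

*Proposition 2:*

(a) For $q\ge2$, the matrices $P_t=I-\omega^tC$ form a sweep with window $q-1$. This remains true if each $P_t$ is multiplied by a power of $C$.

(b) For $q=2h\ge4$ there is a sweep on $\mathbb Z_q$ with window $h$ in which $P_t$ uses only the matching $\{2i+t,\,2i+t+1\}$, $i\in\mathbb Z_h$.

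(c) Take sweeps on sets $V_1,\dots,V_n$ with windows $w_1,\dots,w_n$. On $V_1\times\dots\times V_n$, cycle through the coordinates, each time applying the next $w_i$ matrices of the $i$-th sweep along coordinate $i$. The result is a sweep with window $w=\sum_iw_i$.

*Proof:* (a) The matrices are diagonal in the Fourier basis. The matrix $P_t$ annihilates exactly the basis vector on which $C$ has eigenvalue $\omega^{-t}$. So $q$ consecutive factors multiply to zero, and $q-1$ of them multiply to a nonzero multiple of a Fourier projector. Powers of $C$ only rescale that projector.

(b) Let $\zeta$ be a primitive $h$-th root of unity. Put $P_t=B_tA_t$, where
$$(A_ty)(i)=y(2i+t)-\zeta^ty(2i+t+1),\qquad (B_tf)(2i+t)=(B_tf)(2i+t+1)=f(i).$$
Then $A_tB_{t-1}=I-\zeta^tC^{-1}$ on $\mathbb Z_h$. By the argument in (a), these matrices form a sweep with window $h-1$. A product of $m$ consecutive $P_t$ consists of $m-1$ of them, between one $B$ on the left and one $A$ on the right. Each row of $B_t$ and each column of $A_t$ has exactly one nonzero entry, so (1) follows.

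(c) Any $w$ consecutive steps contain exactly $w_i$ consecutive matrices of the $i$-th sweep. Their product is a Kronecker product of rank-one matrices without zero entries. One more step makes one Kronecker factor zero. ∎

Taking $q=2$ in (a) and applying (c) gives the real *cube sweep* on $\{0,1\}^n$, with window $n$:
$$P_t=I+\sigma_tC_t,\qquad \sigma_t=(-1)^{\lfloor(t-1)/n\rfloor}.\tag{4}$$
Here $C_t$ flips coordinate $t$, with coordinates numbered modulo $n$.

#### 2) Networks on which SLAR is exactly optimal

In a linear protocol, a packet $e$ sent by $W_u$ equals $U_eg_u$ plus terms $K_{ef}\cdot(\text{packet }f)$, over packets $f$ that $W_u$ received earlier. It enters its receiver's output through a $d\times p$ matrix $R_e$.

A *route* from $u$ to $v$ is a sequence of packets $e_1,\dots,e_m$ in strictly increasing rounds that forms a walk from $u$ to $v$. The empty sequence is a route from $u$ to itself. For $u\ne v$,
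$$T_{vu}=\sum_{\text{routes from }u\text{ to }v}R_{e_m}K_{e_me_{m-1}}\cdots K_{e_2e_1}U_{e_1}.\tag{5}$$

*Lemma 1:* If the error is below $1$, then for all $u\ne v$, at least $c$ packets sent by $W_u$ begin a route to $W_v$.

*Proof:* The matrix $T_{vu}$ is invertible, so it has rank $cp$. The terms of (5) with a given first packet sum to a matrix of rank at most $p$. ∎

This lemma involves only one source. Every lower bound that we draw from it therefore holds for linear broadcast as well.

*Theorem 1:* In the $k$-port model with $N=(k+1)^n$, for every $c\ge1$,
$$L^\star(c)=n+\left\lceil\frac{c-1}{k}\right\rceil.$$
In particular, $L^\star(c)=c+\log_2N-1$ when $k=1$ and $N$ is a power of two.

*Proof:* Take the product of $n$ sweeps from Proposition 2(a) with $q=k+1$. Its window is $nk$. Each successive block of $k$ steps acts along one coordinate, and its product has no zero entry along that coordinate. The sweep is therefore $k$-fusible, and each worker sends and receives $k$ packets per round. Proposition 1 gives $c=k(L-n)+1$.

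Conversely, a packet sent in round $L-i$ begins routes to at most $(k+1)^i$ workers. Fix $u$. The packets sent by $W_u$ in the last $n$ rounds account for at most $k\sum_{i<n}(k+1)^i=N-1$ pairs of a packet and a reachable worker. If $L<n$, the count is smaller and some worker is not reached. Otherwise some $v\ne u$ is reached by at most one of these packets, and Lemma 1 gives $c\le k(L-n)+1$. ∎

Next consider the topologies on $\mathbb Z_q^n$ in Table I. A link changes one coordinate: by $+1$ in the directed torus, by $\pm1$ in the torus, and arbitrarily in the Hamming graph. The ring of [1] is the directed torus with $n=1$. The Hamming graphs include hypercubes ($q=2$) and complete graphs ($n=1$).

**Table I.** Out-degree $\Delta$, diameter $D$ and the constant $\mu$.

| Topology | $\Delta$ | $D$ | $\mu$ |
|---|---|---|---|
| Directed torus | $n$ | $n(q-1)$ | $n$ |
| Torus, $q\ge3$ odd | $2n$ | $n(q-1)/2$ | $n$ |
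| Torus, $q\ge4$ even | $2n$ | $nq/2$ | $2n$ |
| Hamming graph | $n(q-1)$ | $n$ | $n$ |

*Theorem 2:* On each topology of Table I, a pair $(c,L)$ with $c\ge1$ is achievable if and only if $L\ge D$ and
$$c\le\Delta(L-D)+\mu.$$

The proof appears in the Appendix, §A.

#### 3) An arbitrary number of workers

Excess workers cannot simply hand their gradients to partners beforehand and collect the sum afterwards, since that costs $2c$ rounds. Instead they must join the pipeline. The following result is proved in the Appendix, §B.

*Theorem 3:* In the one-port model, for all $N\ge2$ and $c\ge1$,
$$L_{\rm B}\le L^\star(c)\le L_{\rm B}+\lceil\log_2N\rceil.$$
Moreover, as $N\to\infty$, uniformly in $c$,
$$L^\star(c)\le\left(1+O\!\left(\frac{\log\log N}{\log N}\right)\right)L_{\rm B}.$$

#### 4) Rate versus number of rounds

On the ring and the complete graph, nothing is gained by varying the message lengths.

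*Theorem 4:* Allow messages of arbitrary lengths, depending on the link and the round. Every $L$-round linear protocol with error below $1$ satisfies
$$\mathcal R\ge1+\frac{N-2}{L-N+2}\quad\text{on the directed ring (where necessarily }L\ge N-1\text{)},$$
$$\mathcal R\ge1+\frac{N-2}{(N-1)(L-1)+1}\quad\text{on the complete graph}.$$
Each bound is attained with arbitrarily small error when $d$ is an even multiple of its denominator.

The proof appears in the Appendix, §C. The first expression is the rate of CERAR. The second shows that one round on the complete graph is worth exactly $N-1$ rounds on the ring.

### C. Trade-off between error and conditioning

Like CERAR, SLAR becomes ill-conditioned as its error decreases. We measure this in a way that applies to every linear protocol. Let $S_{e,u}$ be the linear map from $g_u$ to packet $e$. Let $Z_{v,e}$ be the linear map from a perturbation of $e$ in transit to $\hat g_v$. The *amplification* is
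$$\kappa=\max_{e,u,v}\|Z_{v,e}\|\,\|S_{e,u}\|.$$
It controls the effect of rounding a packet to a given relative precision, and it is unchanged when a packet is rescaled.

*Theorem 5:* Consider the one-port model with $N=2^n\ge4$ and $L=c+n-1$. Let $0<\delta\le1/5$, and put
$$r_-=\left\lceil\frac{\min\{c,n\}}2\right\rceil-1,\qquad r_+=\left\lceil\frac{\min\{c,n+3\}}2\right\rceil-1.$$

(i) There is a protocol with error at most $\delta$ and $\kappa=O(\delta^{-r_+})$, where the constant depends only on $N$ and $c$.

(ii) For any schedule and any $p$, every linear protocol with error at most $\delta$ satisfies
$$\kappa\ge\frac1{3m}(5m\delta)^{-r_-},\qquad m=r_-+1.$$

The proofs appear in the Appendix, §D and §E. We always have $r_+-r_-\le2$. For $c\le n$, both exponents equal $\lceil c/2\rceil-1$.

*Corollary 1:* If $N=2^n$ with $n\ge3$ and $c\ge3$, no exact linear one-port protocol finishes in $c+n-1$ rounds.

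*Proof:* It would satisfy Theorem 5(ii) with $r_-\ge1$ for all small $\delta$, although its $\kappa$ is finite. ∎

*Remark 1:* The exponent stops growing once $c$ exceeds $n+3$, because a sweep erases rounding errors just as it erases finished sums. It is nevertheless substantial. Keeping the rounding effect below $\delta$ calls for about $(r_++1)\log_2(1/\delta)$ bits per symbol in our construction. As in [1], the savings here are in real symbols, and we claim none in bits.

## III. Numerical Comparison

Table II evaluates the formulas above for $N=1024$. Its entries are round counts; we have not run hardware experiments. By Theorem 4, no linear protocol can improve the ring column or the complete-graph column.

**Table II.** Rounds used to reach a given normalized rate with $N=1024$.

| Rate at most | CERAR, ring | SLAR, $32\times32$ torus | SLAR, one port | SLAR, complete graph |
|---|---|---|---|---|
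| 1.50 | 3,066 | 93 | 27 | 3 |
| 1.25 | 5,110 | 155 | 45 | 5 |
| 1.10 | 11,242 | 341 | 99 | 11 |

In the ring and one-port columns alike, a worker sends and receives one packet per round. The one-port protocol changes its peer from round to round.

## IV. Conclusions and Future Work

The round count of CERAR is an instance of a wider fact. On Hamming graphs, on equal-sided tori, and in the $k$-port model with $N=(k+1)^n$, approximate linear All-Reduce is exactly as fast as broadcast. In the one-port case, this speed has a numerical price that we have determined almost exactly.

We do not know whether $L^\star(c)=L_{\rm B}$ for every $N$ in the one-port model. It would suffice to find, for each $N$, a sweep with window $\lceil\log_2N\rceil$ whose matrices have at most one nonzero off-diagonal entry in each row and column. It also remains to determine how quickly the amplification exponent falls when extra rounds are allowed.

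## V. Appendix

### A. Proof of Theorem 2

*Converse.* Take $v$ at distance $D$ from $u$. Lemma 1 requires $L\ge D$. In each topology, exactly $\mu$ out-neighbors of $u$ are at distance $D-1$ from $v$, and the others are at distance $D$. A packet sent to a neighbor at distance $D'$ can begin a route to $v$ only in rounds $1,\dots,L-D'$. Hence
$$c\le\mu(L-D+1)+(\Delta-\mu)(L-D)=\Delta(L-D)+\mu.$$

*Achievability.* Apply Proposition 2(c) to $n$ copies of one sweep on $\mathbb Z_q$, and then apply Proposition 1.

- *Directed torus.* Use Proposition 2(a) with $k=1$. The window is $D$, which gives $L-D+1$ chunks.
- *Hamming graph.* Use Proposition 2(a) with $k=q-1$, as in Theorem 1. This gives $(q-1)(L-D)+1$ chunks.
- *Odd torus.* Use Proposition 2(a), multiplying each even-numbered matrix by $C^{-1}$. Then
$$P_{2i}P_{2i-1}=C^{-1}-(\omega^{2i-1}+\omega^{2i})I+\omega^{4i-1}C.$$
Since $q-1$ is even, each such pair of steps stays within one coordinate. The product sweep is thus $2$-fusible with window $2D$, which gives $2(L-D)+1$ chunks.
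- *Even torus.* Use Proposition 2(b) with $k=1$. The window is $D$, which gives $L-D+1$ chunks.

In every case, a round uses links along only one coordinate. The $n$ copies obtained by cyclically relabeling the coordinates can therefore run concurrently on different chunks.

On the even torus, each copy uses only one of the two alternating matchings along its current coordinate. Translating the copies by $(1,\dots,1)$ gives $n$ more, which use the other matchings. Adding up over all copies yields $\Delta(L-D)+\mu$ chunks in each case. ∎

### B. Proof of Theorem 3

*Lower bound.* Let $b=\lceil\log_2N\rceil$. The packets sent by a worker in the last $b-1$ rounds begin routes to at most $2^{b-1}-1<N-1$ workers. Lemma 1 gives $c\le L-b+1$.

*Additive bound.* By Theorem 1 we may assume $2^n<N<2^{n+1}$, so that $L_{\rm B}=c+n$. Partition the workers into cells of size one or two, indexed by $v\in\{0,1\}^n$. We run two instances of (2) with the cube sweep, each on $c'=\lceil c/2\rceil$ chunks, padding with a zero chunk if needed. The injection $x_t(v)$ is the sum of the injections of the members of cell $v$.

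In each instance, one member of the cell is the *holder* at step $t$ and knows $z_t(v)=y_{t-1}(v)+x_t(v)$. In a two-worker cell the members alternate as holder, in opposite phases for the two instances. One preliminary round, in which the members exchange their first injections, provides $z_1(v)$.

At step $t$ the holder does the following.

1. It sends $z_t(v)$ to the next holder of the neighboring cell along coordinate $t$.
2. If it has a cellmate, it sends the cellmate $z_t(v)$ plus its own share of $x_{t+1}(v)$.

The next holder can then form $z_{t+1}(v)$. It has also seen $y_{t-1}(v)$ up to chunks $\ge t$, and $y_t(v)$ up to chunks $\ge t+1$. By (3), it reads chunks $t-n$ and $t-n+1$.

After $c'+n-1$ steps, every worker has thus read every chunk, except that one member of each two-worker cell lacks the last chunk of the instance. One final exchange supplies it for both instances.

In each step, over both instances, every worker sends two packets and receives two. A bipartite multigraph of degree two is a union of two matchings, so a step takes two rounds. The total is
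$$2(c'+n-1)+2\le c+2n+1=L_{\rm B}+\lceil\log_2N\rceil.$$

*Multiplicative bound.* Now let $n$ be the largest integer with $n2^n\le N$, and let $q=\lfloor N/2^n\rfloor$. Then $n\le q<2n+2$. Arrange $q2^n$ workers in $q$ *layers*, each a copy of $\{0,1\}^n$. The workers with a common cube label form a *column*. Fewer than $2^n$ workers remain, and we attach them as *guests* to distinct columns.

Let $P_t$ be the cube sweep, and let $J_q$ be the $q\times q$ all-ones matrix. Put
$$P'_t=\begin{cases}P_t\otimes J_q,& n\mid t,\\ P_t\otimes I_q,&\text{otherwise.}\end{cases}$$
Any $n$ consecutive steps contain exactly one factor $J_q$, so this is a sweep with window $n$.

We execute it in periods of $n$ steps. The layers perform their cube steps independently in $n+1$ rounds. Layer $a\le n$ pauses in round $a$, and the other layers pause in round $n+1$. Each column then applies $J_q$ by a binomial-tree reduction and broadcast, in $2\lceil\log_2q\rceil$ rounds.

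Suppose layer $a\le n$ is pausing just before step $t$. Each guest then exchanges one packet with the layer-$a$ worker in its column. The guest sends its chunk $t$, which that worker adds to its own chunk $t$ before injection. The guest receives that worker's estimate of $s[t-n]$, which is available from $y_{t-1}$. Chunk indices outside $[1,c]$ are ignored.

A guest takes part in at most one exchange per round. After $c+n$ steps, every worker has all the estimates with error $O(\epsilon)$. The number of rounds is at most
$$c+n+\left\lceil\frac{c+n}{n}\right\rceil\big(2\lceil\log_2q\rceil+1\big).$$
The claim follows because $c+n\le L_{\rm B}+1$, $n=\Theta(\log N)$ and $q=O(\log N)$. ∎

### C. Proof of Theorem 4

Achievability is Theorem 2 with $n=1$. For the lower bounds, let $a_t$ be the number of real values sent in round $t$, and let $A=\sum_ta_t=Nd\mathcal R$.

Set all gradients except $g_u$ to zero. Suppose that the vanishing of a certain set of messages forces $\hat g_v=0$. Since $T_{vu}$ is invertible, those messages have total length at least $d$. We call such a set a *cut*.

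*Complete graph.* Fix $u\ne v$ and a round $t$. Take the messages sent by $W_u$ before round $t$, the message $u\to v$ in round $t$, and the messages received by $W_v$ after round $t$. If they all vanish, then $W_v$ receives only zeros, so they form a cut. Summing over ordered pairs $(u,v)$ gives
$$N(N-1)d\le(N-1)(A-a_t)+a_t.$$
Summing over $t$ gives $LN(N-1)d\le\big((N-1)(L-1)+1\big)A$, which is the stated bound.

*Ring.* A route from $u$ to $u+N-1$ needs $N-1$ rounds, so $L\ge N-1$. Let $Q$ consist of the $L-N+2$ rounds with the smallest $a_t$. Put
$$h(t)=1+|\{1,\dots,t-1\}\setminus Q|.$$
For each $t\in Q$, take the message entering $W_{u+h(t)}$ in round $t$, and suppose all these messages vanish.

By induction on $t$, the workers $W_{u+h(t)},\dots,W_{u+N-1}$ have received only zeros before round $t$. Indeed, all but the first of them receive zero in round $t$ from their predecessors. The first also receives zero if $t\in Q$, and it leaves the list otherwise. Since $h(L+1)=N-1$, the chosen messages form a cut for $v=u+N-1$.

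Summing over $u$ gives
$$Nd\le\sum_{t\in Q}a_t\le\frac{L-N+2}{L}A.\qquad ∎$$

### D. Proof of Theorem 5(i)

We modify SLAR with the cube sweep (4) so that two chunks share each power of $\epsilon$. Write $v_t$ for coordinate $t$ of $v$, and $v^{(t)}$ for the neighbor of $v$ along that coordinate. Let $\psi_j(v)=\prod_{t=j+1}^{j+n-1}\sigma_t^{v_t}$. Then
$$P_{[j+1,j+n-1]}(v,u)=\begin{cases}\psi_j(v)\psi_j(u),&u_j=v_j,\\0,&\text{otherwise.}\end{cases}\tag{6}$$
For odd $j<c$, define
$$\xi_j(v)=\epsilon^{(j-1)/2}\psi_j(v)\big(g_v[j+v_j]+g_{v^{(j)}}[j+v_j]\big).$$
If $c$ is odd, let $\xi_c=P_cx$, where $x(u)=\epsilon^{(c-1)/2}g_u[c]/\beta_c(u)$. All other $\xi_t$ are zero.

Run the recurrence $y_t=P_ty_{t-1}+\xi_t$ from $y_0=0$. Each step takes one round: $W_{v^{(t)}}$ sends $W_v$ the sum of $\sigma_ty_{t-1}(v^{(t)})$ and its own share of $\xi_t(v)$.

*Decoding.* Let $j<c$ be odd. By (1), every $\xi_i$ with $i\le j-2$ is absent from $y_{j+n-1}$. By (6),
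$$y_{j+n-1}(v)=\epsilon^{(j-1)/2}\psi_j(v)\,s[j+v_j]+\text{terms of higher order in }\epsilon.$$
This gives $W_v$ one of $s[j]$ and $s[j+1]$. In round $j+n\le L$ it receives $\pm y_{j+n-1}(v^{(j)})$ plus higher-order terms, which gives the other. For odd $c$, the last chunk is read from $y_{c+n-1}(v)=\epsilon^{(c-1)/2}\alpha_c(v)s[c]$. The error is $O(\epsilon)$.

*Amplification.* Let $e$ be a packet of round $t$. By (1), it involves only those $\xi_j$ with $t-n-1\le j\le t$. A perturbation of $e$ enters $y_t$ and is absent from $y_{t+n+1}$ onward. It therefore affects the decoding associated with $\xi_j$ only if $j\le t+1$.

Let $j_0$ and $j_1$ be the least and greatest odd integers in $[1,c]\cap[t-n-1,t+1]$. Then
$$\|S_{e,u}\|=O(\epsilon^{(j_0-1)/2}),\qquad\|Z_{v,e}\|=O(\epsilon^{-(j_1-1)/2}).$$
The interval contains at most $\min\{c,n+3\}$ integers, so $(j_1-j_0)/2\le r_+$. Taking $\epsilon$ to be a small constant multiple of $\delta$ completes the proof. ∎

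### E. Proof of Theorem 5(ii)

The idea is that a round-optimal protocol has no slack, so a single packet must carry $m$ nearly orthogonal parts of one gradient.

For $0\le j\le c$, define
$$X_u(j)=\{x\in\mathbb R^d:\ U_ex=0\text{ for all }e\text{ sent by }W_u\text{ in rounds}\le j\},$$
$$Y_v(j)=\{y\in\mathbb R^d:\ y^TR_e=0\text{ for all }e\text{ received by }W_v\text{ in rounds}\ge j+n\}.$$
These definitions involve at most $j$ and $c-j$ packets, respectively. Hence
$$\dim X_u(j)\ge d-jp,\qquad\dim Y_v(j)\ge jp.\tag{7}$$

Let $x\in X_u(i)$ and $y\in Y_v(j)$. In the expansion of $y^TT_{vu}x$ by (5), only routes lying within rounds $[i+1,j+n-1]$ contribute. If there is no such route from $u$ to $v$, then
$$T_{vu}X_u(i)\subseteq Y_v(j)^\perp,\quad\text{with equality if }i=j.\tag{8}$$
The equality follows from (7) and the invertibility of $T_{vu}$.

Within any $h$ consecutive rounds, at most $2^h$ routes start at a given worker, and at most $2^h$ end at a given worker. These counts include the empty route.

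*Step 1: For $1\le j\le c$, there is exactly one route from any $u$ to any $v$ within rounds $[j,j+n-1]$.*

If there were none, (8) with $i=j-1$ would contradict (7). So the at most $2^n=N$ routes from $u$ reach all $N$ workers, and each is reached exactly once.

*Step 2: If $1\le j\le c-1$, $x\in X_u(j+1)$ and $y\in Y_v(j)$, then $|y^Tx|\le4\delta\|x\|\|y\|$.*

At most $N/2$ workers have a route to $v$ within $[j+1,j+n-1]$. Choose $u'$ that has none. Next choose $v'$ that is reached neither from $u'$ within $[j+1,j+n-1]$ nor from $u$ within $[j+2,j+n-1]$. This is possible because the two conditions exclude at most $N/2+N/4$ workers.

Three applications of (8) give
$$T_{v'u}x\in Y_{v'}(j)^\perp=T_{v'u'}X_{u'}(j),\qquad T_{vu'}X_{u'}(j)=Y_v(j)^\perp.$$
Hence $x'=T_{vu'}T_{v'u'}^{-1}T_{v'u}x$ is orthogonal to $y$. Since $\delta\le1/5$,
$$\|x'-x\|\le\left(\frac{(1+\delta)^2}{1-\delta}-1\right)\|x\|\le4\delta\|x\|,$$
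which proves the claim.

*Step 3: A nearly triangular matrix of low rank.*

By Step 1 with $j=1$, some packet $e$ is sent in round $n$; otherwise fewer than $N$ routes would start at a worker. Say $e$ goes from $W_u$ to $W_v$. Put $H=Z_{v,e}S_{e,u}$, which is the sum of the terms of (5) whose route contains $e$. Then $\operatorname{rank}H\le p$ and $\|H\|\le\kappa$.

Let $\mathcal J=\{1,3,\dots,2m-1\}$, which is contained in $[1,\min\{c,n\}]$. By (7), for each $j\in\mathcal J$ there is a $d\times p$ matrix $F_j$ with orthonormal columns in $X_u(j-1)\cap Y_v(j)$.

Take $i\ge j$ in $\mathcal J$. Only routes within $[i,j+n-1]$ contribute to $F_j^THF_i$ or to $F_j^TT_{vu}F_i$. This interval contains round $n$ and lies inside $[j,j+n-1]$. By Step 1, the single packet $e$ is the only such route. Therefore
$$F_j^THF_i=F_j^TT_{vu}F_i\qquad(i\ge j).$$

Let $M$ be the $mp\times mp$ matrix with $(j,i)$ block $F_j^THF_i$. It has rank at most $p$ and norm at most $m\kappa$. Its diagonal blocks are within $\delta$ of $I_p$. For $i>j$ we have $i\ge j+2$, so Step 2 bounds the norm of the $(j,i)$ block by $\|F_j^TF_i\|+\delta\le5\delta$. Consequently
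$$M=M_0+\Xi,$$
where $M_0$ is lower triangular with unit diagonal and $\|\Xi\|\le5m\delta$.

*Step 4: Comparing volumes.*

Since $M$ has rank at most $p$, all but the $p$ largest singular values of $M_0$ are at most $5m\delta$. The $p$ largest are at most $m\kappa+5m\delta$. A diagonal block shows that $\kappa\ge1-\delta\ge4/5$, so $m\kappa+5m\delta\le3m\kappa$. It follows that
$$1=\det M_0\le(3m\kappa)^p(5m\delta)^{(m-1)p}.$$
Taking $p$-th roots gives $\kappa\ge\frac1{3m}(5m\delta)^{-(m-1)}$. ∎
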